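# Counting the errors that can be simulated from a single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals serve as substitutes for unobserved regression errors. We ask how many errors a sample of size $n$ from a single-index model can replace. For which $k$ can the data be turned into a vector that is close in total variation to $k$ centered independent errors? We determine the minimax exponents for an unknown index of fixed dimension, an arbitrary covariate distribution on a cube, a link function of known Hölder order $\beta>0$, and a positive error density of known Hölder order $\alpha\ge1$ satisfying moment conditions of all orders. Put $\gamma=\min\{2\alpha\beta/(2\beta+1),\,8\beta/(4\beta+1)\}$. If $\gamma\le1$, the answer is $n^{\gamma+o(1)}$. If $\gamma>1$ and $\beta(8\alpha-6)<5$, it falls short of $n$ by a power of $n$, which we identify. If $\gamma>1$ and $\beta(8\alpha-6)>5$, no observation is lost, and every decision problem about the error distribution with bounded loss has the same asymptotic minimax risk as in the one sample location model.

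*Key words and phrases.* Le Cam deficiency; residuals; Bernoulli factory; sample amplification; missing information.

## 1. Introduction

Suppose we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with

$$Y=r(X)+\varepsilon,\qquad r(x)=\varrho(\theta^\top x).\tag{1.1}$$

The covariate $X$ is $p$-dimensional with distribution $G$. The error $\varepsilon$ is independent of $X$ and has mean zero, distribution function $F$ and density $f$. We are interested in $f$. The link function $\varrho$, the unit vector $\theta$ and the distribution $G$ are nuisance parameters.

Much work has gone into showing that particular statistics behave alike when computed from residuals and from centered errors. For the empirical distribution function see Koul (2002), Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2007, 2009), and Neumeyer and Van Keilegom (2010). Khmaladze and Koul (2009) treat goodness-of-fit tests. Efromovich (2005) shows that a density estimator based on residuals can match an oracle who knows the errors.

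Koul, Müller and Schick ("KMS" 2017) study model (1.1). Since the density of $\theta^\top X$ is usually not bounded away from zero, they keep only the residuals whose estimated indices lie in an interval of probability $p_0$. Their estimator and their test then behave as in a one sample location model with $p_0n$ observations. This suggests two questions. Can the reduction to a location model be made for all statistics at once? If so, how many observations must be given up?

EXAMPLE 1. In a linear model with normal errors and $p$ coefficients, an orthogonal transformation of the residuals gives $n-p$ variables distributed exactly as independent errors; see Theil (1965). This rests on the rotation invariance of the normal law and is not available when $f$ is unknown.

EXAMPLE 2. Let $\hat r$ be computed from a separate sample. Given $\hat r$, the residuals $Y_j-\hat r(X_j)$ are independent, and their density is the convolution of $f$ with the law of $r(X)-\hat r(X)$. Smooth statistics hardly notice this convolution, but it erases fine features of $f$. We need to know whether some other use of the data can restore them.

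Let $P^n_{f,r,G}$ be the law of the data. Let $C_{k,f}$ be the law of $(\varepsilon_1-\bar\varepsilon,\dots,\varepsilon_k-\bar\varepsilon)$, where $\bar\varepsilon$ is the average of the $k$ errors. This vector is the maximal invariant of the location model. Set

$$\delta(n,k)=\inf_{\mathsf K}\ \sup_{f,r,G}\ \mathrm{TV}\big(\mathsf KP^n_{f,r,G},\,C_{k,f}\big).\tag{1.2}$$

Here TV is the total variation distance, the infimum is over Markov kernels, and the supremum is over the model of Section 2. Thus $\delta(n,k)$ is a deficiency in the sense of Le Cam (1986). It is nondecreasing in $k$, because one can drop a coordinate and center again. Our object is

$$k_n=\sup\{k:\delta(n,k)\le1/3\}.$$

Le Cam distances for nonparametric regression have been studied by Grama and Nussbaum (2002) for a known error law, by Carter (2007) for normal errors with unknown variance, and by Cai and Zhou (2009) for robust regression. Those papers construct Gaussian approximations in which the regression function is the signal. In (1.2) the regression function is eliminated and the two sample sizes may differ. We know of no published determination of $k_n$, even for nonparametric regression with one covariate, which is the case $p=1$.

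Section 2 states the main result, and Section 3 applies it to estimation and testing. Section 4 provides preliminary estimators. Section 5 contains the main construction, which undoes the convolution of Example 2 by deleting residuals at random. Section 6 gives lower bounds on the deficiency. The proof is completed in Section 7.

## 2. Main Result

For $a>0$, $l=\lceil a\rceil-1$ and an interval $I$, write

$$\|h\|_{a,I}=\max_{0\le i\le l}\sup_I|h^{(i)}|+\sup_{x,y\in I,\ x\ne y}\frac{|h^{(l)}(x)-h^{(l)}(y)|}{|x-y|^{a-l}}.$$

Fix $p\ge1$, $\alpha\ge1$, $\beta>0$ and finite constants $B_1,B_2,\dots$. The kernel in (1.2) may depend on these. The model is defined by three conditions.

(G) The distribution $G$ is concentrated on $[0,1]^p$.

(R) The vector $\theta$ has length one, and $\|\varrho\|_{\beta,\mathbb R}\le1$.

(F) The density $f$ is positive and has mean zero, and the function
$$D(x)=|x|+\|f\|_{\alpha,[x-5,x+5]}/f(x)$$
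satisfies $\int D^jf\le B_j$ for $j=1,2,\dots$.

Condition (G) allows the index to be discrete, or to have a density with zeros and poles. We do not assume that $\theta$ is identifiable. The bound one in (R) fixes the scale of $Y$. For suitable $B_j$, condition (F) holds for normal and logistic densities and finite normal mixtures. It also holds for their products with factors that are bounded away from zero and have finite norm $\|\cdot\|_{\alpha,\mathbb R}$, provided the product is a density with mean zero. Compared with KMS, we need no regularity of the index distribution and no root-$n$ consistent estimator of $\theta$. We do need bounded covariates and stronger conditions on the errors.

The result involves the exponents

$$\gamma=\min\Big\{\frac{2\alpha\beta}{2\beta+1},\frac{8\beta}{4\beta+1}\Big\},\qquad
\gamma_-=\frac{\alpha-2\beta-1}{(\alpha-2)(2\beta+1)},\qquad
\gamma_+=\frac{4\alpha+1}{4\alpha+2}.$$

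Note that $\gamma>1$ if and only if $\beta>1/4$ and $\beta(\alpha-1)>1/2$.

**Theorem 2.1.** *There are constants $B_j^0$, depending only on $\alpha$, such that the following holds for the model (G), (R), (F) whenever $B_j\ge B_j^0$ for all $j$.*

*(a) If $\gamma\le1$, then $k_n=n^{\gamma+o(1)}$.*

*(b) If $\gamma>1$ and $\beta(8\alpha-6)<5$, then $k_n=n-n^{\gamma_-+o(1)}$. In this case $2<\alpha<13/4$ and $\gamma_+<\gamma_-<1$.*

*(c) If $\gamma>1$ and $\beta(8\alpha-6)>5$, then $k_n=n+n^{\gamma_++o(1)}$ and $\delta(n,n)\to0$.*

*(d) Whenever $\gamma>1$, there is a sequence $k$ with $k/n\to1$ and $\delta(n,k)\to0$.*

The constants $B_j^0$ only ensure that the model contains the densities used in Section 6. The tolerance $1/3$ in the definition of $k_n$ can be replaced by any number in $(0,1/2)$.

*Remark 2.1.* For $\beta=2$, which corresponds to the smoothness assumed by KMS, the critical value is $\alpha=5/4$. Below it we have $k_n=n^{4\alpha/5+o(1)}$, and above it nothing is lost. For $\alpha=3$ all three cases occur, with transitions at $\beta=1/4$ and $\beta=5/18$.

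*Remark 2.2.* The surplus in (c) is the familiar fact that a few additional observations carry negligible information; see Le Cam (1974) and Axelrod, Garg, Han, Sharan and Valiant (2022). Our proof gives the same exponent $\gamma_+$ when the errors are observed directly.

*Remark 2.3.* Here is an informal explanation of the exponents. The regression function can be located only to within $u=n^{-\beta/(2\beta+1)}$. At frequency $T<1/u$ this destroys a fraction $(Tu)^2$ of the information about $f$. Near that frequency, (F) leaves room for about $K=\min\{T,nT^{-2\alpha}\}$ coefficients of size $n^{-1/2}$. A relative change of information in $K$ coefficients becomes visible when it exceeds $K^{-1/2}$. Case (b) arises when the loss is visible at some frequency, and the highest such frequency determines $\gamma_-$. The first term in $\gamma$ comes from frequencies just above $1/u$, and the second from the error variance.

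*Remark 2.4.* The upper bounds on $k_n$ in (b) and (c) hold already for known $\theta$ and uniform $G$. The one in (a) uses covariate densities that are bounded by two, but have gaps and vary with $n$. On the curve $\gamma>1$, $\beta(8\alpha-6)=5$, our proof gives $|k_n-n|\le n^{\gamma_++o(1)}$ and does not determine the sign of $k_n-n$. Our kernels search over large finite nets and are not proposed as practical algorithms.

## 3. An application

Let $\gamma>1$, and let $\tilde\varepsilon_1,\dots,\tilde\varepsilon_k$ be the output of kernels achieving (d). Any statistic computed from these variables has the same law as when computed from $k$ centered errors, up to an error in total variation that vanishes uniformly over the model.

Consider first their empirical distribution function $\tilde{\mathbb F}$. Under (F) the derivative $f'$ is integrable, so $f$ is uniformly continuous. The classical result for centered errors (see Koul, 2002) therefore gives, for fixed $f$ and any $r$ and $G$ in the model,

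$$n^{1/2}(\tilde{\mathbb F}-F)\to_D\mathbb Z.$$

Here $\mathbb Z$ is the centered Gaussian process with the covariance of $y\mapsto\mathbf 1[\varepsilon\le y]+f(y)\varepsilon$. This is the efficient limit identified by KMS. Their estimator has the limit $p_0^{-1/2}\mathbb Z$.

Next, any location invariant test of $F=F_0$ for the one sample model can be applied to the $\tilde\varepsilon_j$, with critical values simulated from $F_0$. Its rejection probability changes by $o(1)$, uniformly over (F). No separate expansion of the test statistic is needed.

Finally, take any loss with values in $[0,1]$ that depends on the parameters only through $f$. It may vary with $n$. Let $\mathcal R_n$ be the minimax risk in our model, and $\mathcal R_n^0$ the minimax risk based on $n$ centered errors.

**Corollary 3.1.** *In case (c) of Theorem 2.1, $\mathcal R_n-\mathcal R_n^0\to0$ uniformly over such losses.*

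PROOF. Composing a decision rule with a kernel gives $\mathcal R_n\le\mathcal R_n^0+\delta(n,n)$. Conversely, the model contains the constant links $\mu\in[-1,1]$. If $\mu$ is uniform on this interval, then the laws of $(\mu+\varepsilon_j)_j$ and $(\mu+\varepsilon_j-\bar\varepsilon)_j$ are within $E|\bar\varepsilon|/2$ in total variation. The second vector can be generated from the centered errors. Hence $\mathcal R_n^0\le\mathcal R_n+(B_2/n)^{1/2}$. □

## 4. Properties of preliminary estimators

From now on put

$$t=\frac{\beta}{2\beta+1},\qquad s=\frac{4\beta}{4\beta+1},$$

so that $\gamma=2\min\{\alpha t,s\}$. One checks that

$$s\le t+1/2,\qquad s\le4t,\qquad\text{and}\quad s\le3t\ \text{ if }\beta\ge1/4.\tag{4.1}$$

In Sections 4, 5 and 7 we set $\lambda=n^\kappa$, where $\kappa>0$ is small and is chosen last. We always take $n$ sufficiently large. Constants $C$ may depend on $\kappa$ and on the constants of the model, but not on $n$, $f$, $r$ or $G$. We write $A\preceq B$ if $A\le C\lambda^cB$ with an exponent $c$ that does not depend on $\kappa$. An event holds *with high probability* if its probability is at least $1-C/\lambda$.

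Let $S=\{x:D(x)\le\lambda\}$. This set is contained in $[-\lambda,\lambda]$, and (F) gives

$$\int_{S^c}D^2f\le Cn^{-3}.\tag{4.2}$$

We work with subsamples of size $N$, where $n^{1/2}\le N\le n$, and set

$$\tau=2\lambda N^{-t}.$$

We need control of $\hat r-r$ in a norm stronger than that of $L_2(G)$. We obtain it from multiscale constraints on sums of residuals, in the spirit of Davies and Kovac (2001).

**Lemma 4.1.** *From $N$ observations one can compute a function $\hat r$ with $|\hat r|\le1$ such that, with high probability, the norm of $\hat r-r$ in $L_{2+1/\beta}(G)$ is at most $\tau/2$.*

PROOF. Let $\mathscr R$ be the class of regression functions allowed by (R), with the supremum norm on $[0,1]^p$. For the integers $i\ge0$ with $u_i=2^{-i}\ge1/N$, put $e_i=u_i^{-1/\beta}$. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1), combined with a net for $\theta$, gives a $u_i/8$-net $\mathscr R_i$ of $\mathscr R$ with at most $\exp(Ce_i)$ elements. Let $\mathscr A_i$ consist of the sets $\{g-h>u_i/2\}$ with $g,h\in\mathscr R_i$. Write $N(A)$ for the number of covariates in $A$.

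With high probability, for all $i$ and all $A\in\mathscr A_i$,

$$\Big|\sum_j\mathbf 1_A(X_j)\varepsilon_j\Big|\le\lambda(N(A)e_i)^{1/2},\qquad NG(A)\le2N(A)+\lambda e_i.\tag{4.3}$$

To see this, truncate the errors at $\lambda^{1/2}$. With high probability this changes none of them, and it changes their mean by $O(1/n)$. For the truncated errors and a single $A$, the inequalities of Hoeffding and Chernoff bound the probability that (4.3) fails by $3\exp(-\lambda e_i/8)$. Now sum over $A$ and $i$.

Let $\hat r$ be the first element of a fixed finite $1/N$-net in $\mathscr R$ that satisfies

$$\Big|\sum_j\mathbf 1_A(X_j)(Y_j-\hat r(X_j))\Big|\le2\lambda(N(A)e_i)^{1/2}\quad\text{for all $i$ and }A\in\mathscr A_i.$$

Put $\hat r=0$ if there is none. Under (4.3) the element nearest to $r$ qualifies.

Assume (4.3), and choose $g,h\in\mathscr R_i$ within $u_i/8$ of $r$ and $\hat r$, respectively. The corresponding set $A$ satisfies

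$$\{r-\hat r>u_i\}\subset A\subset\{r-\hat r>u_i/4\}.$$

Thus $N(A)u_i/4\le3\lambda(N(A)e_i)^{1/2}$. Use the second part of (4.3), and repeat the argument with $g$ and $h$ interchanged. This gives

$$G(|r-\hat r|>u_i)\le C\lambda^2u_i^{-2-1/\beta}/N.$$

Summation over $i$ yields $\int|r-\hat r|^{2+1/\beta}dG\le C\lambda^2(\log N)/N$. The claim follows because $t(2+1/\beta)=1$. □

Fix a function $\hat r$ with the property in the lemma, and define

$$\mu=\int(r-\hat r)\,dG,\qquad U=r(X)-\hat r(X)-\mu,\qquad v=E[U^2],\qquad w=E[U^3].$$

A new residual is $W=Y-\hat r(X)=\mu+\varepsilon+U$, and

$$E[U]=0,\qquad|U|\le4,\qquad E|U|^a\le\tau^a\quad\text{for }0<a\le2+1/\beta.\tag{4.4}$$

The next lemma adapts two known variance estimators to an unknown index. One uses residual sums of squares (Hall and Marron, 1990). The other uses close pairs (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008; Shen, Gao, Witten and Han, 2020). See Dobriban, Mukherjee, Robins and Wang (2026) for a recent account. The use of pairs to identify odd moments goes back to Kotlarski (1967).

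**Lemma 4.2.** *Let $\beta\le1/2$. From $\hat r$ and $N$ new observations one can compute $\hat v\in[0,\tau^2]$ and $\hat w\in[-\tau^3,\tau^3]$ such that, with high probability,*
$$|\hat v-v|+|\hat w-w|\preceq N^{-s}.$$

PROOF. By (4.4), truncation to the stated intervals does not increase the errors, so we ignore it. Put $M=\lceil N^{2/(4\beta+1)}\rceil$. Then $M^{-2\beta}$ and $M^{1/2}/N$ are both of order $N^{-s}$.

Let $\vartheta$ range over a $1/M$-net of the unit sphere whose size is polynomial in $N$. Divide $[-p^{1/2},p^{1/2}]$ into $M$ equal intervals, and call their preimages under $x\mapsto\vartheta^\top x$ the $\vartheta$-cells. If $\vartheta_0$ is the point of the net nearest to $\theta$, then $r$ varies by at most $CM^{-\beta}$ on each $\vartheta_0$-cell.

We use the inequalities of Whittle (1960). For independent centered variables with bounded moments of all orders, they bound the $j$-th absolute moment of a centered linear or quadratic form by $C_j$ times the $j$-th power of the Euclidean norm of its coefficients. Consequently, with high probability, polynomially many such forms are all bounded by $\lambda$ times these norms. We apply this conditionally on the covariates. Write $\sigma^2=E[\varepsilon^2]$.

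*The case $\beta>1/4$.* Here $M=o(N)$. Let $\mathbf Y$, $\mathbf r$ and $\boldsymbol\varepsilon$ be the vectors of responses, regression values and errors. Let $P_\vartheta$ be the projection onto the vectors that are constant on $\vartheta$-cells, let $m_\vartheta\le M$ be its rank, and put $Q_\vartheta=I-P_\vartheta$. Define

$$\hat\sigma^2=\min_\vartheta\frac{|Q_\vartheta\mathbf Y|^2}{N-m_\vartheta}.$$

With high probability, for all $\vartheta$,

$$|\mathbf r^\top Q_\vartheta\boldsymbol\varepsilon|\le\lambda|Q_\vartheta\mathbf r|,\qquad
\big||P_\vartheta\boldsymbol\varepsilon|^2-m_\vartheta\sigma^2\big|\le\lambda M^{1/2},\qquad
\big||\boldsymbol\varepsilon|^2-N\sigma^2\big|\le\lambda N^{1/2}.$$

Then $|Q_\vartheta\boldsymbol\varepsilon|^2$ is within $2\lambda M^{1/2}$ of $(N-m_\vartheta)|\boldsymbol\varepsilon|^2/N$, and

$$-\lambda^2\le|Q_\vartheta\mathbf Y|^2-|Q_\vartheta\boldsymbol\varepsilon|^2\le2|Q_\vartheta\mathbf r|^2+\lambda^2.$$

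Use the lower bound for all $\vartheta$, and the upper bound for $\vartheta_0$, where $|Q_{\vartheta_0}\mathbf r|^2\le CNM^{-2\beta}$. We obtain $|\hat\sigma^2-|\boldsymbol\varepsilon|^2/N|\preceq N^{-s}$.

The variance of $2\varepsilon U+U^2$ is at most $C\tau^2$. So, with high probability, the sample variance of the residuals differs from $|\boldsymbol\varepsilon|^2/N+v$ by an amount $\preceq\tau N^{-1/2}+N^{-1}$. Let $\hat v$ be this sample variance minus $\hat\sigma^2$, and let $\hat w=0$. The claim follows from (4.1) and $|w|\le\tau^3$.

*The case $\beta\le1/4$.* Here $M\ge N$. Put $J=\lfloor N^2/(40M)\rfloor$, which is of order $N^{2s}$. Call $\vartheta$ admissible if there are $J$ disjoint pairs of observations such that each pair lies within a $\vartheta$-cell.

We show that $\vartheta_0$ is admissible with high probability. By auxiliary randomization, split its cells into at most $2M$ parts with probabilities $p_i\le1/M$. The expected number of parts with at least two observations is at least

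$$\binom N2(1-1/M)^N\sum_ip_i^2\ge\frac{N^2}{20M}.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of this number is at most its mean. Chebyshev's inequality proves the assertion for small $\kappa$.

For each admissible $\vartheta$ choose $J$ such pairs, using only the covariates. For a pair $(i,j)$ write $Y_\pm=Y_i\pm Y_j$ and $r_\pm=r(X_i)\pm r(X_j)$. Let $\langle\cdot\rangle$ denote the average over the pairs. Given the covariates, the averages $\langle Y_-^2\rangle$, $\langle Y_+\rangle$ and $\langle Y_-^2Y_+\rangle$ have means

$$2\sigma^2+\langle r_-^2\rangle,\qquad\langle r_+\rangle,\qquad2E[\varepsilon^3]+2\sigma^2\langle r_+\rangle+\langle r_-^2r_+\rangle.$$

With high probability all of them are within $\lambda J^{-1/2}$ of their means. Select the admissible $\vartheta$ that minimizes $\langle Y_-^2\rangle$. Comparison with $\vartheta_0$ gives $\langle r_-^2\rangle\preceq N^{-s}$. Therefore

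$$\tfrac12\langle Y_-^2\rangle\qquad\text{and}\qquad\tfrac12\big(\langle Y_-^2Y_+\rangle-\langle Y_-^2\rangle\langle Y_+\rangle\big)$$

estimate $\sigma^2$ and $E[\varepsilon^3]$ with errors $\preceq N^{-s}$. The second and third central moments of $W$ are $\sigma^2+v$ and $E[\varepsilon^3]+w$. With high probability their empirical versions have errors $\preceq N^{-1/2}\le N^{-s}$. Subtraction gives $\hat v$ and $\hat w$. □

## 5. Turning residuals into errors

Write $\|h\|_f^2=\int h^2/f$. For a density $h$, the quantity $\|h-f\|_f$ dominates the Hellinger distance. Hence the $k$-fold products satisfy

$$\mathrm{TV}(h^{\otimes k},f^{\otimes k})\le k^{1/2}\|h-f\|_f.\tag{5.1}$$

The variable $W-\mu$ has density $q(x)=E[f(x-U)]$, and $\|q\|_{\alpha,[x-1,x+1]}\le D(x)f(x)$. For $\alpha>2$ put $a=\min\{\alpha,4\}$, $l=\lceil a\rceil-1$ and

$$Lh=\frac v2h''-\mathbf 1[l=3]\,\frac w6h'''.$$

Let $\hat L$ be the same operator with $\hat v,\hat w$ in place of $v,w$.

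**Lemma 5.1.** *Under (4.4) we have $|q-f|\le C\tau^{\min\{\alpha,2\}}Df$. If $\alpha>2$ and $\beta\le1/2$, then also $|q-Lq-f|\le C\tau^aDf$.*

PROOF. Taylor's formula and $E[U]=0$ give the first bound. In the second case $a\le2+1/\beta$, and the same argument gives

$$|q-f-Lf|\le C\tau^aDf,\qquad|q^{(i)}-f^{(i)}|\le C\tau^{a-i}Df\quad(2\le i\le l).$$

Since $v\le\tau^2$ and $|w|\le\tau^3$, we get $|Lq-Lf|\le C\tau^aDf$. □

We should therefore keep a residual at $x$ with probability proportional to $1-Lq(x)/q(x)$. If a single estimate of this function were used for all residuals, its noise would enter their common density. However, to simulate an event of unknown probability it suffices to have an unbiased estimator with values in $[0,1]$. This principle is known from work on Bernoulli factories; see Keane and O'Brien (1994) and Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). We base each decision on a new, nearly unbiased estimator built from two neighboring residuals, which are then discarded. The decisions are independent, and only the bias matters.

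**Proposition 5.1.** *Let $4N\le n$. Compute $\hat r$ from the first $N$ observations, and define $\mu$ as above. In each case below one can compute, from the first $4N$ observations and auxiliary randomization, variables $Z_1,\dots,Z_{N'}$ with the following property. With high probability, for every $k\le N'$, the conditional law of $(Z_j-\mu)_{j\le k}$ given the first $2N$ observations is within $C/\lambda+k^{1/2}d_N$ of $f^{\otimes k}$ in total variation.*

*(i) One can always take $N'=2N$ and $d_N\preceq\tau^{\min\{\alpha,2\}}$.*

*(ii) There is an absolute constant $C_0\ge1$ with the following property. If $\alpha>2$, $\beta\le1/2$, $0<b\le\lambda^{-2}$ and $\eta=C_0\tau^2/b^2\le1/64$, one can take*
$$N'=\lfloor2N(1-21\eta)\rfloor,\qquad d_N\preceq\tau^2b^{a-2}+N^{-s}.$$

PROOF. Form the residuals of the observations $2N+1,\dots,4N$. For (i), output these residuals and apply Lemmas 4.1 and 5.1 and (5.1).

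For (ii), compute $\hat v$ and $\hat w$ from the observations $N+1,\dots,2N$. Condition on the first $2N$ observations, and assume the conclusions of Lemmas 4.1 and 4.2. Note that $\tau\le b$ and $\eta N\ge\lambda^2$. Partition the line into bins of length $b$. The position of this grid plays no role below, so in the analysis we may take $\mu=0$.

*Construction.* Set aside $R=\lceil32\eta N\rceil$ residuals as a reserve, and call the others candidates. Let $R_I$ be the number of reserve points in the bin $I$. Call $I$ active if $R_I\ge\lambda$.

Let $e_0,\dots,e_l$ be the orthonormal polynomials of degrees $0,\dots,l$ for the uniform distribution on $I$, and put $H_I(x,y)=\sum_ie_i(x)e_i(y)$. For $x,y,y'$ in an active bin $I$ define

$$\xi(x,y,y')=\big(\hat LH_I(\cdot,y)\big)(x)\,\big(2-H_I(x,y')\big).$$

In inactive bins put $\xi=0$. Rescaling $I$ to unit length shows that $|\xi|$ is at most an absolute constant times $\tau^2/b^2+\tau^3/b^3\le2\tau^2/b^2$. We choose $C_0$ so that $|\xi|\le\eta$.

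For each candidate $x$ draw a uniform variable $V$ on $[0,1]$, and keep $x$ if

$$V\le(1-\eta)\big(1-\xi(x,y,y')\big).$$

Here $y,y'$ are the next two unused reserve points in the bin of $x$. The right side lies in $[1-2\eta,1]$. We therefore take points from the reserve only if $V>1-2\eta$ and the bin is active. Call a candidate examined if $V>1-2\eta$. Output the first $N'$ kept candidates. If reserve points or candidates run out, output zeros.

*The supply is sufficient.* With high probability all residuals lie in $[-\lambda,\lambda]$, which meets only polynomially many bins. Write $q(I)=\int_Iq$. The expected number of examined candidates in $I$ is at most $4\eta Nq(I)\le Rq(I)/8$. By Chernoff's inequality, the following statements hold with high probability.

- Each of these bins with $Rq(I)\ge2\lambda$ has $R_I\ge Rq(I)/2$.
- Each of these bins contains at most $\max\{Rq(I)/4,\lambda/2\}$ examined candidates.
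- At most $8\eta N$ candidates are examined in all.

An active bin then has $R_I\ge\max\{Rq(I)/2,\lambda\}$, which meets its demand. At least $2N-R-8\eta N\ge N'$ candidates are kept.

So with high probability the procedure agrees with an ideal one, in which the reserve of each bin and the list of candidates are continued indefinitely by independent draws. Given the original counts $R_I$, the reserve points in $I$ are independent with density $q\mathbf 1_I/q(I)$, and none is used twice. The ideal outputs are therefore conditionally independent with density

$$\tilde q=\frac{q(1-\bar\xi)}{\int q(1-\bar\xi)},$$

where $\bar\xi(x)$ is the expectation of $\xi(x,y,y')$ over the two reserve points.

*The bias.* Let $\bar q=q(I)/b$, and let $\Pi$ be the projection of $q$ in $L_2(I)$ onto the polynomials of degree at most $l$. The expectation of $H_I(x,y)$ is $\Pi(x)/\bar q$. In an active bin we thus have

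$$q\bar\xi=\hat L\Pi\cdot\frac q{\bar q}\Big(2-\frac\Pi{\bar q}\Big).$$

Let $x\in S\cap I$. Throughout $I$ the density $q$ is within $C\lambda bf(x)\le f(x)/2$ of $f(x)$. The projection reproduces Taylor polynomials of degree $l$, so

$$|\Pi^{(i)}(x)-q^{(i)}(x)|\le C\lambda b^{a-i}f(x),\qquad0\le i\le l.$$

It follows that, at $x$,

$$|\hat L\Pi|\preceq\tau^2f,\qquad|\hat L\Pi-Lq|\preceq(\tau^2b^{a-2}+N^{-s})f,$$

and

$$\Big|\frac q{\bar q}\Big(2-\frac\Pi{\bar q}\Big)-1\Big|\le\Big(1-\frac q{\bar q}\Big)^2+\frac{q\,|q-\Pi|}{\bar q^2}\preceq b^2\le b^{a-2}.$$

Hence $|q\bar\xi-Lq|\preceq(\tau^2b^{a-2}+N^{-s})f$ on the active part of $S$.

On the inactive part of $S$ we have $|q\bar\xi-Lq|=|Lq|\preceq\tau^2f$. By the first of the three statements above, this part is covered by at most $2\lambda/b+2$ bins with $q(I)<2\lambda/R$. Since $f\le2q$ on $S$, its contribution to $\|q\bar\xi-Lq\|_f$ is

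$$\preceq\tau^2(Rb)^{-1/2}\le\tau N^{-1/2}\preceq N^{-s}.$$

On $S^c$ use $|q(1-\bar\xi)-f|\le CDf$ and (4.2). Together with Lemma 5.1 and $\tau^a\le\tau^2b^{a-2}$, these bounds give

$$\|q(1-\bar\xi)-f\|_f\preceq\tau^2b^{a-2}+N^{-s}.$$

The integral of $q(1-\bar\xi)$ is at least $1/2$ and differs from one by at most the left side. So the same bound holds for $\|\tilde q-f\|_f$. Apply (5.1) and average over the counts $R_I$. □

The following lemma is an instance of the amplification by learning of Axelrod et al. (2022).

**Lemma 5.2.** *Let $0<\nu<\gamma_+$ and $n/4\le m\le n$. From $2m$ centered errors one can simulate $2m+\lfloor m^{\gamma_+-\nu}\rfloor$ centered errors, with a total variation error that tends to zero uniformly over (F).*

PROOF. The procedure will be translation equivariant and its output will be centered. We may thus apply it to uncentered errors.

Let $\tilde f$ be a kernel density estimator based on the first $m$ errors, with bandwidth $b=m^{-1/(2\alpha+1)}$. Take a bounded kernel on $[-1,1]$ with integral one whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. The usual bias and variance calculation gives

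$$E(\tilde f-f)^2\le Cb^{2\alpha}(D^2f^2+Df),\qquad E|\tilde f|\le CDf.$$

Hence, with high probability,

$$\int_S(\tilde f-f)^2/f\preceq b^{2\alpha},\qquad\int_{S^c}|\tilde f|\preceq n^{-3}.$$

These bounds also hold for the density $\hat f=\tilde f_+/\int\tilde f_+$, because $0\le\int\tilde f_+-1\le\int|\tilde f-f|\preceq b^\alpha$.

Put $\eta=2m^{\gamma_+-\nu-1}$. Keep the first $m$ errors and append $m+\lfloor\eta m/2\rfloor$ variables. Each is drawn from $\hat f$ with probability $\eta$, and is otherwise the next unused error. By Chebyshev's inequality the remaining $m$ errors suffice with probability tending to one. With an unlimited supply, the appended variables are conditionally independent with density $(1-\eta)f+\eta\hat f$. Its squared Hellinger distance from $f$ is $\preceq\eta^2b^{2\alpha}+n^{-3}$. Since $m\eta^2b^{2\alpha}=4m^{-2\nu}$, the claim follows for small $\kappa$. □

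## 6. Lower bounds on the deficiency

In this section $\theta$ is the first coordinate vector, and $c$ and $C$ denote positive constants. Fix an infinitely differentiable function $\phi$ with values in $[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. We use the links

$$\varrho(x)=\sum_{i=1}^m\zeta_i\,\phi(mx-i+1).\tag{6.1}$$

They satisfy (R) if $\max_i|\zeta_i|\le c_0m^{-\beta}$, for a suitable $c_0>0$. We call $[(i-1)/m,i/m)$ a cell and its middle half a plateau.

The error densities below are either normal with variance in $[1,2]$, or products of one of two fixed smooth densities with a factor that is bounded away from zero and bounded in $\|\cdot\|_{\alpha,\mathbb R}$. Those with normal tails have $D(x)\le Ce^{6|x|}$. The others have exponential tails and $D(x)\le C+|x|$. So for large $n$ they all satisfy (F) with constants $B_j^0$ depending only on $\alpha$.

**Proposition 6.1.** *If $k\ge n^{\gamma+\nu}$ for some $\nu>0$, then $\liminf\delta(n,k)\ge1/2$.*

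PROOF. We exhibit densities $f_\pm$ and priors on the link such that the two laws of the data merge in total variation, while $\mathrm{TV}(C_{k,f_+},C_{k,f_-})\to1$. The triangle inequality then gives the claim.

Let the index be uniform on the union of the plateaus. Our basic prior makes the $\zeta_i$ independent and normal with mean zero and standard deviation $u=m^{-\beta}/\log n$. The number $m$ will be polynomial in $n$. So (R) holds with probability tending to one, and conditioning on it has no effect in the limit.

*Suppose that $k\ge n^{2\alpha t+\nu}$.* Take $m=\lceil n^{1/(2\beta+1)}\rceil$, $\omega=n^t\log^2n$ and $A=\omega^{-\alpha}$. With $\varphi$ the standard normal density, let

$$f_\pm(x)=\frac{\varphi(x)(1\pm A\cos\omega x)}{1\pm Ae^{-\omega^2/2}}.$$

Use the basic prior with both. Condition on the covariates. With probability tending to one, every cell contains at most $2n/m$ of them. The responses $y=(y_j)$ in a cell with $n_i$ observations have density

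$$(1\pm Ae^{-\omega^2/2})^{-n_i}\,p_0(y)\,E_0\Big[\prod_j\big(1\pm A\cos\omega(y_j-\zeta_i)\big)\,\Big|\,y\Big],$$

where $p_0$ and $E_0$ refer to standard normal errors. Under $E_0$ the posterior of $\zeta_i$ is normal with variance

$$(n_i+u^{-2})^{-1}\ge cn^{-2t}/\log^2n.$$

By its Fourier series, the posterior density of $\omega\zeta_i$ modulo $2\pi$ equals the uniform density times $1+O(\exp(-c\log^2n))$. The product is positive, and its average over a uniform phase is the same for both signs, as a shift by $\pi$ shows. Multiplying over the cells, we find that the ratio of the two densities of all responses tends to one uniformly.

On the other hand, $Ak^{1/2}\to\infty$. Since $\alpha\ge1$, this implies $\omega\bar\varepsilon=o_p(1)$. The addition formula for the cosine gives

$$\frac1k\sum_{j=1}^k\cos\omega(\varepsilon_j-\bar\varepsilon)=\pm\frac A2+o_p(A)$$

under $f_\pm$. So the centered errors reveal the sign.

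*Suppose that $k\ge n^{2s+\nu}$.* This is the known obstruction to variance estimation (Shen et al., 2020), and we give a short argument. Take $m=\lceil n^{2/(4\beta+1)}\rceil$. Compare $N(0,1)$ errors under the basic prior with $N(0,1+u^2)$ errors and $\varrho=0$. Given the covariates, both response vectors are centered normal. Their covariance matrices differ by $u^2$ in the entries that belong to two distinct observations in the same cell, and agree elsewhere. The expected squared Euclidean norm of the difference is at most $u^4n^2/m\to0$. By Pinsker's inequality the two laws merge. But $ku^4\to\infty$, so the sample variance of $k$ errors separates the two densities. □

Cases (b) and (c) require us to detect a vanishing fraction of lost information. Let $f_0$ be the convolution of the standard logistic density with the uniform density on $[-1/2,1/2]$. It is symmetric, satisfies $|f_0^{(j)}|\le C_jf_0$ for all $j$, and is uniform modulo one. Let $K\le T$ be positive integers, depending on $n$, with

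$$KT^{2\alpha}\log^2n=o(n).\tag{6.2}$$

The functions $\psi_h(x)=\sqrt2\cos(2\pi(T+h)x)$, $h=1,\dots,K$, are centered and orthonormal under $f_0$. Collect them in a vector $\psi$. For $z\in\mathbb R^K$ define

$$g_z=n^{-1/2}z^\top\psi,\qquad f_z=f_0(1+g_z),\qquad\|z\|_*=\frac{\sup_x|z^\top\psi(x)|}{K^{1/2}\log n}.$$

Put $\mathscr Z=\{z:\|z\|_*\le2\}$. By (6.2) and Bernstein's inequality for trigonometric polynomials, uniformly on $\mathscr Z$,

$$\|g_z\|_\infty=o(T^{-\alpha})=o(1/K),\qquad\|g_z'\|_\infty+\|g_z\|_{\alpha,\mathbb R}=o(1).\tag{6.3}$$

Thus $f_z$ is a symmetric density satisfying (F).

We give $z$ the standard normal prior. Then $P(\|z\|_*\le1)\to1$. Indeed, by Bernstein's inequality the supremum in $\|z\|_*$ is at most twice the maximum over $O(T)$ points, and $z^\top\psi(x)$ is normal with variance at most $2K$. Only values $z\in\mathscr Z$ enter the calculations below.

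We shall use the following bound, obtained by expanding the square. If $V_i$ are independent centered random vectors whose sum has covariance matrix $\Sigma$, then

$$\mathrm{Var}\Big|\sum_iV_i\Big|^2\le2\,\mathrm{tr}\,\Sigma^2+\sum_iE|V_i|^4.\tag{6.4}$$

Let $G$ be uniform, and fix a finitely supported prior on the link, independent of $z$. Let $p_z$ be the resulting conditional density of the responses given the covariates, and put $\dot\ell=\nabla_z\log p_z$. The next lemma uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). We insert a weight that turns it into a bound in probability.

**Lemma 6.1.** *Let $1/2\le\iota\le1$, where $\iota$ may depend on $n$. Suppose that, for all $z\in\mathscr Z$ and all covariates in a set of probability tending to one,*

$$E_z[\dot\ell\dot\ell^\top]\le2I,\qquad E_z|\dot\ell|^2\le K\iota+1,\qquad\mathrm{Var}_z|\dot\ell|^2\le CK.\tag{6.5}$$

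*If $k\le2n$ and $K^{1/2}(k/n-\iota)\to\infty$, then $\delta(n,k)\to1$.*

PROOF. Put

$$\iota'=k/n,\qquad R_0=\Big(\frac K{1+\iota}\Big)^{1/2},\qquad R_1=\Big(\frac K{1+\iota'}\Big)^{1/2},\qquad\Delta=\frac{R_0-R_1}3.$$

Then $\Delta\to\infty$. Consider the problem of locating $z$ to within $R_1+\Delta=R_0-2\Delta$. We show that the success probability can be made to tend to one with $k$ centered errors, while it tends to zero for every rule based on the regression data. This implies the claim.

*Centered errors.* Given $z$, the vector $V=n^{1/2}k^{-1}\sum_{j\le k}\psi(\varepsilon_j)$ has mean $z$ and covariance matrix at most $(1+1/K)I/\iota'$. By (6.4),

$$|V-z|^2\le K/\iota'+O_p(K^{1/2}).$$

Also $|z|^2=K+O_p(K^{1/2})$ and $z^\top(V-z)=O_p(K^{1/2})$. Hence $\hat z=\iota'V/(1+\iota')$ satisfies $|\hat z-z|\le R_1+O_p(1)$.

Let $V^\circ$ be the analogue of $V$ with sines in place of cosines. Replacing each $\varepsilon_j$ by $\varepsilon_j-\bar\varepsilon$ changes $V$ by a vector of length at most

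$$4\pi T|\bar\varepsilon|(|V|+|V^\circ|)=O_p\big(T(K/n)^{1/2}\big)=o_p(1).$$

So the centered errors solve the problem.

*Regression data.* Let $\hat z$ be any estimator. Condition on its auxiliary randomization and on covariates for which (6.5) holds. The gradient in $z$ of the logarithm of the joint density of $z$ and the responses is $\Xi=\dot\ell-z$. We have

$$|\Xi|^2-K(1+\iota)\le\big(|\dot\ell|^2-E_z|\dot\ell|^2\big)+(|z|^2-K)-2z^\top\dot\ell+1.$$

On $\mathscr Z$ each term on the right has $L_1$-norm $O(K^{1/2})$. Therefore

$$E\big[\mathbf 1_{\mathscr Z}(z)\big(|\Xi|-(K(1+\iota))^{1/2}\big)_+\big]\le C.\tag{6.6}$$

Put $e=z-\hat z$ and

$$\Phi=\min\Big\{1,\frac{(R_0-\Delta-|e|)_+}\Delta\Big\}\,\min\{1,(2-\|z\|_*)_+\}.$$

As a function of $z$, this has compact support in $\mathscr Z$ and Lipschitz constant at most $1/\Delta+2/\log n\le1$. Integration by parts in $z$ gives

$$K\,E[\Phi]+E[e^\top\nabla\Phi]=-E[\Phi\,e^\top\Xi].$$

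On the support of $\Phi$ we have $|e|\le R_0-\Delta$. So (6.6) yields

$$K\,E[\Phi]\le R_0+(R_0-\Delta)\big((K(1+\iota))^{1/2}E[\Phi]+C\big).$$

Since $R_0(K(1+\iota))^{1/2}=K$, we obtain $E[\Phi]\le C/\Delta\to0$. Finally, $\Phi=1$ whenever $|e|\le R_0-2\Delta$ and $\|z\|_*\le1$. □

**Proposition 6.2.** *Let $K\le T$ satisfy (6.2).*

*(i) If $k\le2n$ and $K^{1/2}(k/n-1)\to\infty$, then $\delta(n,k)\to1$.*

*(ii) Let $m=\lceil n^{1/(2\beta+1)}\rceil$ and $u=c_0m^{-\beta}$. There is a constant $c_1>0$ with the following property. If $K\le m$, $Tu\le1/8$ and $K(Tu)^4\to\infty$, then $\delta(n,k)\to1$ for $k=\lceil n(1-c_1(Tu)^2)\rceil$.*

PROOF. Put $\tilde\psi=\psi/(1+g_z)$. Under $f_z$ the vector $\tilde\psi(\varepsilon)$ has bounded coordinates and mean zero. By (6.3) its covariance matrix is at most $(1+1/K)I$.

For (i) take $\varrho=0$. Then $\dot\ell=n^{-1/2}\sum_j\tilde\psi(\varepsilon_j)$, and (6.4) gives (6.5) with $\iota=1$.

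For (ii) let the $\zeta_i$ in (6.1) be independent and equal to $\pm u$ with equal probabilities. Note that $nu^2/m$ is bounded. With probability tending to one, every cell contains at most $2n/m$ covariates and every plateau at least $n/(4m)$. Condition on such covariates. Let $\phi_j\in[0,1]$ be the value at $X_j$ of the bump of its cell. With sums over the observations in cell $i$, define

$$\Gamma_i=n^{-1/2}\sum_j\tilde\psi(\varepsilon_j),\qquad\Gamma_i^\pm=n^{-1/2}\sum_j\tilde\psi(Y_j\mp u\phi_j).$$

Let $\pi_i^\pm$ be the conditional probabilities of $\zeta_i=\pm u$ given $z$ and the data. Then $\dot\ell$ is the sum of the independent centered vectors

$$\dot\ell_i=\pi_i^+\Gamma_i^++\pi_i^-\Gamma_i^-=E_z[\Gamma_i\mid\text{data}].$$

Jensen's inequality gives the first condition in (6.5). It also gives $E_z|\dot\ell_i|^4\le E_z|\Gamma_i|^4\le CK^2/m^2$, so the third condition follows from (6.4) and $K\le m$. For the second we use the missing information identity (Louis, 1982):

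$$E_z|\dot\ell|^2=\sum_iE_z|\Gamma_i|^2-\sum_iE_z\big[\pi_i^+\pi_i^-|\Gamma_i^+-\Gamma_i^-|^2\big].\tag{6.7}$$

The first sum is at most $K+1$.

To bound the second sum from below, fix a cell $i$ and a coordinate $h$, and condition on $\zeta_i=u$. The $h$-th coordinate of $n^{1/2}(\Gamma_i^+-\Gamma_i^-)$ is

$$V=\sum_j\big[\tilde\psi_h(\varepsilon_j)-\tilde\psi_h(\varepsilon_j+2u\phi_j)\big].$$

By (6.3), replacing $\tilde\psi_h$ by $\psi_h$ changes each summand by $o(Tu)$. The summands are independent and bounded by $CTu$. Under $f_0$, the variable $\psi_h(\varepsilon)-\psi_h(\varepsilon+2u)$ has variance

$$4\sin^2(2\pi(T+h)u)\ge c(Tu)^2.$$

Since $f_z\ge f_0/2$, the summands from the plateau give $\mathrm{Var}\,V\ge c(Tu)^2n/m$. The fourth central moment of $V$ is at most $C((Tu)^2n/m)^2$, so $E[V^4]\le C(E[V^2])^2$. By the Paley–Zygmund inequality, $V^2\ge c(Tu)^2n/m$ with probability at least some constant $c_2>0$.

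Next,

$$\log\frac{\pi_i^-}{\pi_i^+}=\sum_j\log\frac{f_z(\varepsilon_j+2u\phi_j)}{f_z(\varepsilon_j)}.$$

Each summand is $O(u)$, because $f_z'/f_z$ is bounded. Its exponential has mean one, so its own mean is $O(u^2)$. The sum therefore has a bounded second moment. Hence, for some $c>0$, we have $\pi_i^+\pi_i^-\ge c$ with probability at least $1-c_2/2$.

The two events hold together with probability at least $c_2/2$. Thus each pair $(i,h)$ contributes at least $c(Tu)^2/m$ to the second sum in (6.7). This proves (6.5) with $\iota=1-2c_1(Tu)^2$ for some $c_1\in(0,1]$. Lemma 6.1 completes the proof. □

## 7. Proof of Theorem 2.1

Call a sequence $k$ attainable if $\delta(n,k)\to0$. Fix a small $\nu>0$. We omit the rounding of powers of $n$ to integers.

*Part (a).* Proposition 6.1 gives $k_n\le n^{\gamma+\nu}$ for large $n$. For the other direction, apply Proposition 5.1 with $N=\lfloor n/4\rfloor$. If $\alpha\le2$, use (i). If $\alpha>2$, then $\gamma\le1$ forces $\beta\le1/2$, and we use (ii) with $b=8C_0^{1/2}\tau$, so that $\eta=1/64$. In both cases $N'\ge N$ and $d_N\preceq n^{-\gamma/2}$. For $\alpha>4$ this uses $s\le4t$. Centering the first $n^{\gamma-\nu}$ outputs removes $\mu$. For small $\kappa$ this shows that $n^{\gamma-\nu}$ is attainable.

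*Using nearly all observations.* From now on $\gamma>1$, that is,

$$t>1/6,\qquad s>1/2,\qquad\alpha t>1/2.$$

We apply Proposition 5.1 to successive blocks and fit each block from its past, as with the recursive residuals of Brown, Durbin and Evans (1975). Choose $J$ so that $N_0=\lfloor n2^{-J}\rfloor$ is of exact order $n^{3/4}$, and put $N_i=2^iN_0$. Stage $i=0,\dots,J-2$ is the proposition with $N=N_i$. It converts the observations $2N_i+1,\dots,4N_i$. These blocks are disjoint and cover all but $O(n^{3/4})$ observations.

If $\alpha\le2$ or $\beta>1/2$, then $t\min\{\alpha,2\}>1/2$. In this case use (i) and put $\gamma_0=3/4$.

Otherwise $at>1/2$ and $t\le1/4$, so that

$$h_0=\frac{1/2-2t}{a-2}\in[0,t).$$

In this case use (ii) with $b=N_i^{-h}$, where $h_0<h<\min\{t,h_0+\nu/4\}$, and put

$$\gamma_0=\max\{3/4,\ 1-2t+2h_0\}<1.$$

The conditions on $b$ and $\eta$ hold for small $\kappa$. We have $\tau^2b^{a-2}\preceq N_i^{-1/2-(a-2)(h-h_0)}$, and the number of observations lost at stage $i$ is $\preceq N_i^{1-2t+2h}$.

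In both cases, for small $\kappa$, the total loss is at most $n^{\gamma_0+\nu}$. Moreover, $N_i^{1/2}d_{N_i}$ is bounded by a negative power of $n$, uniformly in $i$.

The stages have different shifts $\mu_i=\int(r-\hat r_i)\,dG$, which we now align. For $i\ge1$ let $A_i$ be the average of $\hat r_i(X_j)-\hat r_{i-1}(X_j)$ over $N_i<j\le2N_i$. These covariates are independent of both fits. Lemma 4.1 and Chebyshev's inequality give, with high probability,

$$|A_i-(\mu_{i-1}-\mu_i)|\preceq N_i^{-1/2-t}.$$

Add $A_1+\dots+A_i$ to the outputs of stage $i$. The resulting shift is determined by the first $2N_i$ observations. With probability at least $1-C(\log n)/\lambda$, all these shifts differ from $\mu_0$ by amounts

$$\preceq N_0^{-1/2-t}\le Cn^{-(3/4)(1/2+t)}.$$

Here $(3/4)(1/2+t)>1/2$, because $t>1/6$. Condition (F) gives $\|f(\cdot-y)-f\|_f\le C|y|$ for $|y|\le1$. By (5.1), the remaining misalignment costs at most a negative power of $n$ in total variation.

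Now subtract $\mu_0$ from all outputs. At each stage, the expected distance of their conditional law, given the past, from a product of copies of $f$ is bounded by a negative power of $n$. The distance of the joint law from the full product is at most the sum of these $O(\log n)$ terms, and so tends to zero. Centering removes $\mu_0$. We have shown that

$$n-n^{\gamma_0+\nu}\ \text{ is attainable.}\tag{7.1}$$

This proves (d).

For $2<\alpha\le4$ and $\beta\le1/2$, direct calculation gives $1-2t+2h_0=\gamma_-$. It also shows that the three numbers

$$5-\beta(8\alpha-6),\qquad h_0-\frac1{2\alpha+1},\qquad\gamma_--\gamma_+\tag{7.2}$$

have the same sign.

*Part (b).* The inequalities $\beta>1/4$, $\beta(2\alpha-2)>1$ and $\beta(8\alpha-6)<5$ imply $2<\alpha<13/4$ and $\beta<1/2$. By (7.2) we have $\gamma_->\gamma_+>3/4$, so $\gamma_0=\gamma_-$. Thus (7.1) gives $n-k_n\le n^{\gamma_-+\nu}$ for large $n$.

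For the converse choose $h$ with $1/(2\alpha+1)<h<h_0$. Apply Proposition 6.2(ii) with

$$T=\lfloor n^h\rfloor,\qquad K=\lfloor nT^{-2\alpha}/\log^3n\rfloor.$$

Then (6.2) holds. Since $1/(2\alpha+1)<h<t<1/4$, we have $K\le T\le m$ and $Tu\to0$. The quantity $K(Tu)^4$ is of order $n^{2(\alpha-2)(h_0-h)}/\log^3n$ and tends to infinity. Hence $n-k_n\ge cn^{1-2t+2h}$ for large $n$. Let $h$ increase to $h_0$.

*Part (c).* We claim that $\gamma_0<\gamma_+$. This is clear if $\gamma_0=3/4$, because $\gamma_+\ge5/6$. In the remaining case it follows from (7.2) if $\alpha\le4$. If $\alpha>4$, then $1-2t+2h_0=3/2-4t<5/6$, which proves the claim.

Apply Lemma 5.2 to the output in (7.1), with $\nu$ so small that $\gamma_0+\nu<\gamma_+-\nu$. The gain then exceeds the loss, and $n+n^{\gamma_+-2\nu}$ is attainable. In particular $\delta(n,n)\to0$.

Finally, apply Proposition 6.2(i) with $K=T=\lfloor n^{1/(2\alpha+1)}/\log n\rfloor$. It shows that $\delta(n,n+n^{\gamma_++\nu})\to1$. This last step is valid for all $\alpha\ge1$ and $\beta>0$. Together with (7.1) and (7.2), it also gives the bound on the critical curve stated in Remark 2.4. Since $\nu$ was arbitrary, the proof is complete. □
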